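# Hidden Convexity Is Tabular: Spurious Valleys in Infinite-Horizon, Parameterized Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimality guarantees for the occupancy information ratio (OIR), and for much of general utility reinforcement learning, rest on *hidden convexity*: the assumption that a parameterized policy class induces a convex set of occupancy measures. In this work we determine how small a class with such a guarantee can be. We ask only that no cost function produce a spurious valley, and only for some set of transition kernels of positive Lebesgue measure. We prove that the class must then shatter all of the states it controls. For kernels of full support, it must also either contain every extreme point of its tabular hull or have at most one dimension fewer than that hull. No architecture or smoothness is assumed. It follows that hidden convexity fails for almost every kernel unless the class has a full table of parameters, and that underparameterized log-linear and neural policies admit spurious valleys for almost every kernel. We then give quantitative versions for classes of small metric entropy. Valleys whose depth does not depend on the number of states occur near every kernel with bounded concentrability. Finally, even a class containing the optimal policy admits a rank-two problem in which both the cost and the OIR rise as that policy is approached, until it is almost reached.

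## 1. Introduction

Policy search uses a parameterized policy because a table of action probabilities would be too large. The resulting optimization problem is non-convex, yet it often admits global guarantees. An influential explanation, due to Zhang, Koppel, Bedi, Szepesvári, and Wang [21], is that the problem becomes convex when written in terms of occupancy measures. Suttle, Koppel, and Liu [16] extend this argument to the occupancy information ratio (OIR), the average cost divided by a shifted occupancy entropy. Their guarantees are stated for general parameterized classes, under the assumption that the class induces a convex set of occupancy measures [16, Assumption 5.2]. That assumption does not involve the cost, so it yields a guarantee for every cost at once.

Versions of the assumption appear throughout the subsequent literature [3, 7, 19], but the verifications we know of are tabular. Other positive results concern tabular classes [1], networks with width of the order of the number of states [20], or problems whose costs and dynamics are matched to the class [5, 6, 8]. On the negative side, Bhandari and Russo [5] give a two-state example with a spurious local optimum. Particular families have also been studied in depth, including memoryless policies under partial observation [11] and log-linear policies in bandits [10]. These results leave open whether some well-designed class is both small and free of spurious optima. When actions do not affect transitions, every convex class of policies has no spurious optima. We show that no small class retains this property once the transitions are generic.

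**Main Contributions.** (1) We prove that any class with no spurious valleys, for a positive-measure set of kernels, shatters all of the states it controls. This holds on any strongly connected transition graph with self-loops, and the threshold is exact. (2) On the complete graph, we prove that the class either has nearly the dimension of its tabular hull or contains all extreme points of that hull. This is a converse to the closure under policy improvement condition of [5]. (3) We deduce that hidden convexity requires a full table of parameters, outside a null set of kernels. (4) For classes of small metric entropy, we find valleys of depth independent of the number of states near every kernel with bounded concentrability. (5) For the same classes, we show that descent methods can fail by a constant margin even when the optimal policy belongs to the class. To our knowledge, no earlier necessary condition for a benign landscape applies to arbitrary policy classes.

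The main difficulty is that an arbitrary class offers no derivatives or algebraic structure to work with. We therefore perturb the kernel instead of the policy. A rank-one perturbation changes the average cost by exactly a product of two factors, and the zero set of one factor forms a wall across the class. In §3 we use such walls to show that two policies that tie for the optimum must have the same relative value function. In §4 we turn this constraint on ties into a description of the class.

Our generic results fix the class before the kernel and allow arbitrary costs. They are therefore consistent with [5, 6, 8], and show that some relation between the class and the problem is unavoidable.

## 2. Problem Formulation

We first describe the decision processes and policy classes under study, and then define spurious valleys.

### 2.1. Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite, with $n=|\mathcal S|\ge2$ and $|\mathcal A|\ge 2$. Fix a strongly connected directed graph on $\mathcal S$ with successor sets $\Gamma(s)$, and assume $s\in\Gamma(s)$ for every $s$. Let $\mathcal P$ be the set of kernels such that $p(s'|s,a)>0$ exactly when $s'\in\Gamma(s)$. Examples are the *complete graph*, $\Gamma(s)=\mathcal S$, and a gridworld in which any action may slip to a neighbor or leave the agent in place. The set $\mathcal P$ is a product of open simplices, and we equip it with Lebesgue measure.

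Policies are stationary and Markov. For $p\in\mathcal P$, each policy $\pi$ induces an ergodic transition matrix $P_\pi$, a stationary distribution $d_\pi>0$, and an occupancy measure $\lambda_\pi(s,a)=d_\pi(s)\pi(a|s)$. These depend smoothly on $(p,\pi)$. We add a superscript $p$ when the kernel varies. The map $\lambda:\pi\mapsto\lambda_\pi$ is a homeomorphism onto a convex polytope, and its inverse normalizes the row of each state [14, §8.8]. In particular, for positive weights $\alpha_i$ summing to one,

$$
\lambda_{\bar\pi}=\sum_i\alpha_i\lambda_{\pi_i}
\quad\Longrightarrow\quad
\bar\pi(\cdot|s)=\sum_i\frac{\alpha_i d_{\pi_i}(s)}{d_{\bar\pi}(s)}\,\pi_i(\cdot|s).
\tag{2.1}
$$

A *cost* is any function $c:\mathcal S\times\mathcal A\to\mathbb R$. Write $c_\pi(s)=\sum_a\pi(a|s)c(s,a)$, and let $J_c(\pi)=c^\top\lambda_\pi$ be the average cost. The relative value function $h=h_{c,\pi}$ is the solution, unique up to an additive constant, of

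$$
h+J_c(\pi)\mathbf 1=c_\pi+P_\pi h. \tag{2.2}
$$

The *advantage function* of $\pi$ is the cost

$$
\hat c(s,a)=c(s,a)+\sum_{s'}p(s'|s,a)h(s')-h(s)-J_c(\pi).
$$

It satisfies $\hat c_\pi=0$ and

$$
J_c(\pi')-J_c(\pi)=J_{\hat c}(\pi')\qquad\text{for every policy }\pi'. \tag{2.3}
$$

For $c>0$ and $\kappa\ge0$, the OIR of [16] is $\rho(\pi)=J_c(\pi)/(\kappa+H(d_\pi))$, where $H$ is Shannon entropy.

### 2.2. Policy Classes and Tabular Hulls

Let $\theta\mapsto\pi_\theta$ be continuous on a nonempty set $\Theta\subseteq\mathbb R^k$, and let $\Pi$ be the closure of $\{\pi_\theta\}_{\theta\in\Theta}$. Define

$$
B_s=\operatorname{conv}\{\pi(\cdot|s):\pi\in\Pi\},\qquad B=\prod_sB_s,\qquad N=\sum_s\dim B_s .
$$

We call $B$ the *tabular hull* of the class. It is what remains when all coupling between states is removed. A *corner* is an extreme point of $B$, that is, a policy using an extreme point of $B_s$ at every state. A state is *controlled* if $B_s$ has more than one point, and $m$ denotes the number of controlled states.

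Typically the class can give any one action, at any one state, probability arbitrarily close to one. Then $m=n$, $N=n(|\mathcal A|-1)$, and the corners are the $|\mathcal A|^n$ deterministic policies.

For a given kernel, set

$$
Q=\lambda(B),\qquad C=\operatorname{conv}\lambda(\Pi).
$$

By (2.1), $Q$ is convex, so $C\subseteq Q$. Both sets are compact. Since $Q$ is homeomorphic to $B$, it has dimension $N$. We write $\operatorname{ri}$ for relative interior.

### 2.3. Spurious Valleys

The following is a quantitative form of a notion from the study of neural network landscapes [18].

**Definition 2.1.** Let $F$ be a bounded continuous function on a space $X$. A nonempty open set $U\subseteq X$ is a *spurious valley of depth* $D>0$ if

$$
\inf_XF+D\ \le\ \inf_UF\ \le\ \inf_{\partial U}F-D ,
$$

with the convention $\inf\emptyset=\infty$. A kernel $p\in\mathcal P$ is *benign* if there is no cost $c$ for which $J_c$ has a spurious valley on $\Pi$.

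A descent path starting near the bottom of $U$ can never leave $U$. If $X$ is compact, then $U$ contains a local minimizer that is not global. Hence $p$ is benign whenever $\lambda(\Pi)$ is convex. We record two further observations.

First, a valley survives positive scaling, addition of constants, and uniform perturbations smaller than $D/2$. Thus the benign kernels form a closed subset of $\mathcal P$, and every other kernel has spurious valleys for a nonempty open set of positive costs. Since $|\kappa\rho-J_c|\le\|c\|_\infty(\log n)/\kappa$, the OIR for each such cost has a spurious valley for all large $\kappa$.

Second, the preimage in $\Theta$ of a valley $U\subseteq\Pi$ is a valley of the same depth. Indeed, the policies $\pi_\theta$ are dense in both $U$ and $\Pi$, and the boundary of the preimage is mapped into $\partial U$. It therefore suffices to work on $\Pi$.

## 3. Elements of Landscape Analysis

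This section develops the tools used in §4. We first show how to create valleys by perturbing the kernel. We then derive what a class must satisfy if no such perturbation succeeds.

### 3.1. Rank-One Perturbations

For a cost $g$ and a vector $v\in\mathbb R^{\mathcal S}$ with $\mathbf 1^\top v=0$, let $g\otimes v$ be the array with entries $g(s,a)v(s')$. The next identity is a case of the classical perturbation formula for Markov chains [15].

**Lemma 3.1.** *If $p$ and $p'=p+g\otimes v$ belong to $\mathcal P$, then for every cost $c$ and policy $\pi$,*

$$
J_c^{p'}(\pi)=J_c^{p}(\pi)+J_g^{p'}(\pi)\;v^\top h^p_{c,\pi}. \tag{3.1}
$$

*Proof.* Substitute $P^p_\pi=P^{p'}_\pi-g_\pi v^\top$ into (2.2), and take the inner product with $d^{p'}_\pi$. ∎

The perturbation thus leaves the average cost unchanged on $\{\pi\in\Pi:J^{p'}_g(\pi)=0\}$. We call the zero set of $J_g$ in $\Pi$ the *wall* of $g$. The next lemma says that low points on both sides of a wall produce a valley. It is closely related to Banchoff's two-piece property [2].

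**Lemma 3.2.** *Fix a kernel, costs $c,g$, and numbers $w\in\mathbb R$ and $D>0$. Suppose that $J_c\ge w$ on the wall of $g$, and that $\pi_-,\pi_+\in\Pi$ satisfy*

$$
J_g(\pi_-)<0<J_g(\pi_+),\qquad J_c(\pi_\pm)\le w-2D .
$$

*Then $J_{c-tg}$ has a spurious valley of depth $D$ for some $t>0$. If $t_0>0$ and $J_{c-t_0g}\ge w$ on $\{J_g\le0\}$, then $t$ can be taken less than $t_0$.*

*Proof.* Let $\mu(t)$ be the minimum of $J_c-tJ_g$ over $\{\pi\in\Pi:J_g\le0\}$. This function is continuous and nondecreasing, and $\mu(0)\le w-2D$. The compact set $\{J_g\le0,\ J_c\le w-D/2\}$ misses the wall, so $J_g$ is bounded away from zero on it. Hence $\mu(t)\ge w-D/2$ for large $t$.

Choose $t$ with $\mu(t)=w-D$. Under the last hypothesis, $t<t_0$. The minimum defining $\mu(t)$ is attained off the wall, hence in $U=\{J_g<0\}$. The boundary of $U$ lies in the wall, where $J_{c-tg}\ge w$. Finally, $J_{c-tg}(\pi_+)\le w-2D$. ∎

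### 3.2. Stably Benign Kernels

Given a state $s_0$, an action $a_0$, and a rational $q\in(0,1)$, define the *threshold cost*

$$
g(s,a)=\mathbb 1\{s=s_0\}\big(\mathbb 1\{a=a_0\}-q\big).
$$

For every kernel,

$$
J_g(\pi)=d_\pi(s_0)\big(\pi(a_0|s_0)-q\big), \tag{3.2}
$$

so the sign of $J_g$ does not depend on the kernel. An *elementary direction* is an array $\pm g\otimes(e_{s'}-e_{s_0})$, where $g$ is a threshold cost at $s_0$ and $s'\in\Gamma(s_0)\setminus\{s_0\}$. There are countably many elementary directions.

Call a benign kernel $p$ *stably benign* if, for every elementary direction $E$, there are arbitrarily small $\varepsilon>0$ for which $p+\varepsilon E$ is benign.

**Lemma 3.3.** *The benign kernels that are not stably benign form a null set.*

*Proof.* Let $\mathcal G$ be the set of benign kernels. It is closed in $\mathcal P$, hence $\sigma$-compact. Fix $E$ and an integer $j\ge1$. Let $\mathcal G_{E,j}$ consist of those $p\in\mathcal G$ such that $p+\varepsilon E\notin\mathcal G$ for all $\varepsilon\in(0,1/j)$. This set is Borel, being the difference of $\mathcal G$ and the $\sigma$-compact set $\mathcal G-(0,1/j)E$.

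On any line parallel to $E$, distinct points of $\mathcal G_{E,j}$ are at least $\|E\|/j$ apart. By Fubini's theorem, $\mathcal G_{E,j}$ is null. Now take the union over $E$ and $j$. ∎

### 3.3. Ties Between Minimizers

Two policies can have the same average cost because one does better in some states and worse in others. The central step of our analysis shows that this cannot happen between minimizers at a stably benign kernel.

**Lemma 3.4.** *Let $p$ be stably benign, and let $\pi,\pi'$ both minimize $J_c$ over $\Pi$. If $\hat c$ is the advantage function of $\pi$, then $\hat c_{\pi'}(s)=0$ for every state $s$.*

*Proof.* Let $J^*$ be the minimum, and put $u=h_{c,\pi'}-h_{c,\pi}$. By (2.2),

$$
\hat c_{\pi'}=u-P_{\pi'}u. \tag{3.3}
$$

If the two policies agree at $s$, then $\hat c_{\pi'}(s)=\hat c_\pi(s)=0$. Suppose they differ at $s$. By (3.3), it suffices to show that $u(s')=u(s)$ for all $s'\in\Gamma(s)$.

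Assume this fails for some $s'$, and let $v=e_{s'}-e_s$. Rename the two policies $\pi_+,\pi_-$ and choose $r$ so that

$$
v^\top h_{c,\pi_+}<r<v^\top h_{c,\pi_-}.
$$

Since the policies differ at $s$, there are an action $a_0$ and a rational $q$ with $\pi_-(a_0|s)<q<\pi_+(a_0|s)$. Let $g$ be the corresponding threshold cost. Choose $\varepsilon>0$ such that $p'=p+\varepsilon g\otimes v$ is benign, and put $c'=c-\varepsilon rg$. By (3.1), every policy $\tilde\pi$ satisfies

$$
J^{p'}_{c'}(\tilde\pi)=J^p_c(\tilde\pi)+\varepsilon J_g^{p'}(\tilde\pi)\big(v^\top h^p_{c,\tilde\pi}-r\big).
$$

This is at least $J^*$ on the wall of $g$. By (3.2), it is strictly less than $J^*$ at both $\pi_+$ and $\pi_-$, and these lie on opposite sides of the wall. Lemma 3.2 now contradicts the choice of $p'$. ∎

A first consequence is that parameter sharing cannot reduce the affine span of the occupancy measures.

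**Lemma 3.5.** *If $p$ is stably benign, then $C$ and $Q$ have the same affine hull. Consequently, $G=\lambda^{-1}(\operatorname{ri}C)$ is a nonempty, relatively open subset of $B$.*

*Proof.* Suppose $c^\top\lambda$ is constant on $C$, so that every member of $\Pi$ minimizes $J_c$. Let $\hat c$ be the advantage function of one member. By Lemma 3.4, $\hat c_{\pi'}=0$ for all $\pi'\in\Pi$. This is a separate linear condition at each state, so it holds for all $\pi'\in B$. By (2.3), $c^\top\lambda$ is constant on $Q$. The affine hulls therefore coincide. The second claim follows because $\lambda:B\to Q$ is a homeomorphism. ∎

On the complete graph we can say more: a tie is possible only when the class performs as well as its tabular hull.

**Lemma 3.6.** *Let the graph be complete and let $p$ be stably benign. If two distinct policies minimize $J_c$ over $\Pi$, then they minimize $J_c$ over $B$.*

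*Proof.* Call the policies $\pi_+$ and $\pi_-$, and choose $s_0,a_0$ with $\pi_-(a_0|s_0)<\pi_+(a_0|s_0)$. Consider the closed cone of costs

$$
\mathcal W=\{b:\ b_{\pi_+}=b_{\pi_-}=0\ \text{ and }\ J_b\ge0\text{ on }\Pi\}.
$$

By Lemma 3.4 and (2.3), it contains the advantage function $\hat c$ of $\pi_+$. We claim that for each $b\in\mathcal W$ there is a constant $K$ such that

$$
|b_\pi(s)|\le K J_b(\pi)\qquad\text{for all }\pi\in\Pi,\ s\in\mathcal S. \tag{3.4}
$$

Take a rational $q$ strictly between $\pi_-(a_0|s_0)$ and $\pi_+(a_0|s_0)$, with threshold cost $g$. Fix $s'\ne s_0$ and a sign. Choose $\varepsilon>0$ such that $p'=p\pm\varepsilon g\otimes(e_{s'}-e_{s_0})$ is benign. By (3.1), $J^{p'}_b\ge0$ on the wall of $g$. Also $J_b^{p'}(\pi_+)=J_b^{p'}(\pi_-)=0$, because $b_{\pi_+}=b_{\pi_-}=0$.

It follows that $J_b^{p'}\ge0$ on all of $\Pi$. Otherwise, let $J^{p'}_b(\pi)<0$, so that $\pi$ is off the wall. If $\pi$ is on the positive side, then for small $t>0$ the function $J^{p'}_{b+tg}$ is negative at $\pi$ and $\pi_-$, and nonnegative on the wall. By Lemma 3.2, $p'$ would not be benign. If $\pi$ is on the negative side, use $b-tg$ and $\pi_+$ instead.

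Apply (3.1) and (3.2) to the inequality $J_b^{p'}\ge0$, once for each sign. Since $d^{p'}_\pi(s_0)$ is bounded away from zero, there is a constant $K_1$ such that

$$
|\pi(a_0|s_0)-q|\;\big|h^p_{b,\pi}(s')-h^p_{b,\pi}(s_0)\big|\le K_1J^p_b(\pi)\qquad\text{for all }\pi\in\Pi.
$$

Add this inequality for two distinct admissible values $q,q'$. The two first factors sum to at least $|q-q'|$. Since $s'$ was arbitrary, $\max h_{b,\pi}-\min h_{b,\pi}\le K_2J_b(\pi)$ for a constant $K_2$. Equation (2.2) now gives (3.4) with $K=1+K_2$.

Finally, fix a state $s$. Let $b^t$ be the cost obtained from $\hat c$ by multiplying its values at $s$ by $t$. The set $T=\{t>0:b^t\in\mathcal W\}$ contains $1$ and is closed in $(0,\infty)$. It is also open, because for $t\in T$ inequality (3.4) gives

$$
J_{b^{t(1+r)}}(\pi)=J_{b^t}(\pi)+r\,d_\pi(s)\,b^t_\pi(s)\ge(1-|r|K)\,J_{b^t}(\pi).
$$

Hence $T=(0,\infty)$. Dividing $J_{b^t}(\pi)\ge0$ by $t$ and letting $t\to\infty$ gives $\hat c_\pi(s)\ge0$ for all $\pi\in\Pi$, and therefore for all $\pi\in B$. Since this holds at every state, (2.3) completes the proof. ∎

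## 4. Theoretical Results

We now prove our three main results. In §4.1 we show that benign landscapes force a class to be essentially tabular. In §4.2 we bound the depth of the valleys from below. In §4.3 we treat problems whose optimal policy lies in the class.

### 4.1. Benign Landscapes Imply Tabular Classes

The idea of the next proof is to realize a prescribed behavior by a mixture of occupancy measures, which Lemma 3.5 makes possible. We choose the mixture to maximize a product, as in Nash's bargaining solution [12]. Lemma 3.4 then forces each component of the mixture to have the prescribed behavior as well.

**Theorem 4.1.** *Suppose the set of benign kernels has positive measure in $\mathcal P$.*

*(i) The class shatters all of its controlled states, in the following sense. There is a policy $y\in\operatorname{ri}B$ with this property. For each controlled state $s$, let $\ell_s\in\mathbb R^{\mathcal A}$ be orthogonal to $y(\cdot|s)$ but not to all of $B_s$. Then for each of the $2^m$ choices of signs $\sigma_s$, some $\theta\in\Theta$ satisfies*

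$$
\sigma_s\,\ell_s^\top\pi_\theta(\cdot|s)>0\qquad\text{at every controlled state }s .
$$

*(ii) If the graph is complete, then either $\Pi$ contains every corner of $B$, or $\Pi$ has Hausdorff dimension at least $N-1$.*

*Proof.* By Lemma 3.3, there is a stably benign kernel. Fix one.

(i) The set $G$ of Lemma 3.5 meets $\operatorname{ri}B$. Let $y$ be a point of the intersection. Replacing $\ell_s$ by $\sigma_s\ell_s$, we may assume that all signs are positive. Let $C_+$ be the set of $\lambda\in C$ such that $\ell_s^\top\lambda(s,\cdot)>0$ at every controlled state.

Since $y\in\operatorname{ri}B$, there are policies in $B$ arbitrarily close to $y$ with $\ell_s^\top\pi(\cdot|s)>0$ at all controlled states. Those close enough to $y$ lie in $G$, so $C_+$ is nonempty. On $C_+$, define

$$
\Phi(\lambda)=\sum_{s\text{ controlled}}\log\frac{\ell_s^\top\lambda(s,\cdot)}{\mathbf 1^\top\lambda(s,\cdot)} .
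$$

Each ratio is continuous and bounded on the compact set $C$, so the superlevel sets of $\Phi$ are compact. Let $\lambda_{\bar\pi}$ be a maximizer, and put $c=-\nabla\Phi(\lambda_{\bar\pi})$. At controlled states,

$$
c(s,a)=\frac1{d_{\bar\pi}(s)}\left(1-\frac{\ell_s(a)}{\ell_s^\top\bar\pi(\cdot|s)}\right), \tag{4.1}
$$

and $c=0$ elsewhere. In particular, $c_{\bar\pi}=0$.

The set $C$ is convex and $C_+$ is relatively open in it. First-order optimality therefore shows that $\lambda_{\bar\pi}$ minimizes $c^\top\lambda$ over $C$, with minimum value zero. Write $\lambda_{\bar\pi}=\sum_i\alpha_i\lambda_{\pi_i}$ with $\pi_i\in\Pi$ and $\alpha_i>0$. Then every $\pi_i$ minimizes $J_c$ over $\Pi$, and $J_c(\pi_i)=0$.

Let $h$ and $\hat c$ be the relative value and advantage functions of $\pi_1$. Lemma 3.4 gives $\hat c_{\pi_i}=0$ for every $i$. By (2.1),

$$
0=\hat c_{\bar\pi}=c_{\bar\pi}+P_{\bar\pi}h-h=P_{\bar\pi}h-h .
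$$

As $P_{\bar\pi}$ is irreducible, $h$ is constant. Equation (2.2) for $\pi_1$ then reads $c_{\pi_1}=0$. By (4.1), this means that

$$
\ell_s^\top\pi_1(\cdot|s)=\ell_s^\top\bar\pi(\cdot|s)>0
$$

at every controlled state. Any $\pi_\theta$ close enough to $\pi_1$ satisfies the same strict inequalities.

(ii) Suppose first that $C=Q$, and let $\bar\pi$ be a corner. Write $\lambda_{\bar\pi}=\sum_i\alpha_i\lambda_{\pi_i}$ as above. By (2.1) and extremality, $\pi_i(\cdot|s)=\bar\pi(\cdot|s)$ for every $i$ and $s$. Hence $\bar\pi\in\Pi$.

Suppose instead that $C\neq Q$. Let $Z$ be the intersection of $\operatorname{ri}Q$ with the relative boundary of $C$. Lemma 3.5 gives $\operatorname{ri}C\subseteq\operatorname{ri}Q$. A segment from $\operatorname{ri}C$ to a point of $\operatorname{ri}Q\setminus C$ therefore meets $Z$. Thus $Z$ is a nonempty open subset of the boundary of an $N$-dimensional convex body, and it has Hausdorff dimension $N-1$.

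Take $z\in Z$. Some cost $c$, non-constant on $Q$ as a linear functional, is minimized over $C$ at $z$. If $J_c$ had two minimizers in $\Pi$, Lemma 3.6 would make $z$ a minimizer over $Q$. This is impossible because $z\in\operatorname{ri}Q$. The minimizer in $\Pi$ is therefore unique, and $z$ is its occupancy measure. Hence $Z\subseteq\lambda(\Pi)$. Since $\lambda$ is Lipschitz, $\Pi$ has dimension at least $N-1$. ∎

We next apply the theorem to standard parameterizations. A *softmax class* has the form $\pi_\theta(a|s)\propto\exp z_\theta(s,a)$. We use the result of [4] that a real-valued ReLU network with $W$ weights and $L$ layers has pseudo-dimension at most $C_0WL\log W$, for an absolute constant $C_0$.

**Corollary 4.2.** *Suppose one of the following holds.*

*(a) The class is softmax, $z_\theta$ is linear in $\theta$, and $k<m$.*

*(b) The class is softmax, $z_\theta(s,\cdot)$ is computed by a ReLU network with $W$ weights and $L$ layers, and $C_0|\mathcal A|WL\log W<m$.*

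*(c) The graph is complete, $\Theta$ is compact, $\theta\mapsto\pi_\theta$ is Lipschitz, $k\le N-2$, and $\Pi$ omits a corner.*

*Then every kernel in an open subset of $\mathcal P$ of full measure admits a nonempty open set of positive costs for which $\theta\mapsto J_c(\pi_\theta)$ has a spurious valley. For each such cost, the OIR has a spurious valley for all large $\kappa$.*

*Proof.* By §2.3, it suffices to show that the benign kernels form a null set. Suppose they do not. In case (c), $\Pi$ has Hausdorff dimension at most $k$, contradicting Theorem 4.1(ii).

In the softmax cases, fix a reference action $\bar a$. At each controlled state, choose $a_s$ such that the gap $z_\theta(s,a_s)-z_\theta(s,\bar a)$ is not constant in $\theta$. The policy $y$ of Theorem 4.1(i) has full support, since it lies in $\operatorname{ri}B$. Take $\ell_s=y(\bar a|s)e_{a_s}-y(a_s|s)e_{\bar a}$. The theorem shows that the $m$ numbers

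$$
z_\theta(s,a_s)-z_\theta(s,\bar a)-\log\frac{y(a_s|s)}{y(\bar a|s)}
$$

take all $2^m$ sign patterns.

In case (a), these vectors lie in an affine subspace of dimension less than $m$, which cannot meet every open orthant. In case (b), at least $m/|\mathcal A|$ states share the same $a_s$. On those states the gap is computed by one real-valued network, whose pseudo-dimension is then at least $m/|\mathcal A|$. Both cases give a contradiction. ∎

Case (c) also covers softmax classes with linear or ReLU logits and $\Theta=\mathbb R^k$. These classes are definable in an o-minimal structure, so their closures have dimension at most $k$ [17].

For hidden convexity itself, we obtain the full parameter count on every graph.

**Corollary 4.3.** *Let $\Theta$ be compact and let $\theta\mapsto\pi_\theta$ be Lipschitz. If $k<N$, then $\{\lambda_{\pi_\theta}:\theta\in\Theta\}$ is non-convex for almost every $p\in\mathcal P$. In particular, Assumption 5.2 of [16] fails for almost every kernel.*

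*Proof.* Suppose the set is convex for a kernel $p$. Then $p$ is benign and $C=\lambda(\Pi)$. If $p$ were stably benign, Lemma 3.5 would show that $\Pi$ contains a nonempty open subset of $B$. This is impossible for a Lipschitz image of a subset of $\mathbb R^k$ with $k<N$. Hence $p$ lies in the null set of Lemma 3.3. ∎

*Remark (sharpness).* The threshold in Corollary 4.2(a) is exact. Take two actions, $\Theta=\mathbb R^m$, and logit gaps $\theta^\top\phi(s)$ whose nonzero feature vectors form a basis. The class is a product of intervals, so by (2.1) its occupancy set is convex for every kernel. The null set of exceptional kernels also cannot be removed. If $p(\cdot|s,a)$ does not depend on $a$, then $\lambda_\pi$ is linear in $\pi$, and $p$ is benign for every convex class.

*Remark (policy improvement).* A class containing every corner contains, for any action-value function, a policy that is greedy within $B$. When $B$ is the set of all policies, such a class is closed under policy improvement in the sense of [5]. For classes of dimension less than $N-1$, Theorem 4.1(ii) makes this closure necessary.

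*Remark (discounting).* On the complete graph, all of these results hold for discounted costs, with any discount factor $\gamma\in(0,1)$ and any initial distribution $\nu$. The normalized discounted occupancy measure under $p$ is the stationary occupancy measure under $\gamma p+(1-\gamma)\nu$, and preimages of null sets under this affine map are null.

### 4.2. Non-Asymptotic Valley Depth

Theorem 4.1 gives no lower bound on depth, so it leaves open the possibility that valleys become negligible in large state spaces. We now rule this out. Define

$$
\Delta(\pi,\pi')=\frac1n\sum_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_{\mathrm{TV}},
$$

and let $\mathcal N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\Pi$, consisting of points of $\Pi$, in this metric. If $\Theta$ lies in a ball of radius $R$ and the parameterization is $L$-Lipschitz for $\Delta$, then $\log\mathcal N(\varepsilon)\le k\log(1+2LR/\varepsilon)$.

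The proof below is a quantitative version of Lemma 3.4. A cost with random signs makes all policies of a small class nearly tie, while their relative value functions remain far apart.

**Theorem 4.4.** *Let $\Pi$ have diameter $\delta>0$ in the metric $\Delta$. Let $p_0$ be any kernel such that, under every $\pi\in\Pi$ and from a uniform initial state, each state has probability at most $M/n$ at every time. Fix $\beta\in(0,1)$, put $D=\beta^2\delta^2/512$, and suppose*

$$
n\ \ge\ \frac{8M}{D^2}\log\Big(8\,\mathcal N\big(\tfrac{\beta D}{4M}\big)\Big).
$$

*Then there are a strictly positive kernel $p$, with $\|p(\cdot|s,a)-p_0(\cdot|s,a)\|_{\mathrm{TV}}\le\beta$ for all $s,a$, and a cost with values in $[1/2,7/2]$ whose average cost under $p$ has a spurious valley of depth $D$.*

*Proof.* We work on the complete graph. Let $\nu$ be the uniform distribution, and put $\bar p=(1-\beta)p_0+\beta\nu$. Define

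$$
R_\pi=\sum_{t\ge0}(1-\beta)^t\,(P^{p_0}_\pi)^t .
$$

Direct substitution shows that the stationary distribution under $\bar p$ is $\bar d_\pi^\top=\beta\nu^\top R_\pi$, and that $R_\pi c_\pi$ is a relative value function for any cost $c$. In particular, $\bar d_\pi\le M/n$.

Choose $\pi_+,\pi_-\in\Pi$ at distance $\delta$. Let $A_s=\{a:\pi_+(a|s)>\pi_-(a|s)\}$ and $\delta_s=\pi_+(A_s|s)-\pi_-(A_s|s)$, so that the $\delta_s$ have mean $\delta$. Put

$$
g(s,a)=\mathbb 1\{a\in A_s\}-\tfrac12\big(\pi_+(A_s|s)+\pi_-(A_s|s)\big).
$$

Then $|g|\le1$ and $g_{\pi_\pm}(s)=\pm\delta_s/2$. Draw independent uniform signs $\xi_s$, with average $\bar\xi$, and set

$$
c(s,a)=-\xi_s\,g(s,a),\qquad v=\frac{\xi-\bar\xi\mathbf 1}{4n},\qquad p=\bar p+\beta\,g\otimes v .
$$

Since $|v(s)|\le1/(2n)$, each $\nu+g(s,a)v$ is a distribution with entries at least $1/(2n)$. Thus $p$ is a kernel within distance $\beta$ of $p_0$, with entries at least $\beta/(2n)$. The same lower bound holds for its stationary distributions, so

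$$
\pm J^p_g(\pi_\pm)\ge\beta\delta/4. \tag{4.2}
$$

Write $h_\pi=R_\pi c_\pi$, and note that $\|h_\pi\|_\infty\le1/\beta$. We show that, with positive probability,

$$
\sup_{\pi\in\Pi}|J^{\bar p}_c(\pi)|\le D
\qquad\text{and}\qquad
\mp\, v^\top h_{\pi_\pm}\ge\delta/32. \tag{4.3}
$$

For the first bound, fix $\pi$. Since $\sum_s\bar d_\pi(s)^2\le M/n$, Hoeffding's inequality gives

$$
\Pr\big(|J_c^{\bar p}(\pi)|>D/2\big)\le2\exp\big(-nD^2/(8M)\big).
$$

With probability at least $3/4$, none of these events occurs on a net of radius $\beta D/(4M)$. Up to a term independent of $a$, the advantage function of $\pi$ under $\bar p$ is $c(s,a)+(1-\beta)\sum_{s'}p_0(s'|s,a)h_\pi(s')$. This is at most $1/\beta$ in absolute value. Hence (2.3) gives

$$
|J^{\bar p}_c(\pi')-J^{\bar p}_c(\pi)|\le(2M/\beta)\,\Delta(\pi,\pi')\qquad\text{for }\pi,\pi'\in\Pi,
$$

which yields the first bound in (4.3).

For the second bound, write $\mp v^\top h_{\pi_\pm}=\xi^\top V_\pm\xi$, where

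$$
V_\pm=\frac1{8n}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n}\Big)R_{\pi_\pm}\operatorname{diag}(\delta_s).
$$

We have $R_\pi(s,s)\ge1$ and $M/(\beta n)\le1/2$. The mean of this quadratic form is therefore

$$
\operatorname{tr}V_\pm=\frac1{8n}\sum_s\Big(R_{\pi_\pm}(s,s)-\frac{\bar d_{\pi_\pm}(s)}{\beta}\Big)\delta_s\ \ge\ \frac{\delta}{16}.
$$

The rows of $R_\pi$ are nonnegative and sum to $1/\beta$, so the variance is at most $2\|V_\pm\|_F^2\le1/(32n\beta^2)$. By Chebyshev's inequality, each of the two required inequalities fails with probability at most $1/(16nD)<1/8$. We may thus fix signs for which (4.3) holds.

Lemma 3.1 gives

$$
J^p_c(\pi)=J^{\bar p}_c(\pi)+\beta\,J^p_g(\pi)\,v^\top h_\pi .
$$

On the wall of $g$, this is at least $-D$. At $\pi_\pm$, by (4.2) and (4.3), it is at most $D-\beta^2\delta^2/128=-3D$. Moreover, $\beta|v^\top h_\pi|\le1/2$, so $J^p_{c-g/2}\ge-D$ wherever $J^p_g\le0$. Lemma 3.2 with $w=-D$ gives a valley of depth $D$ for a cost $c-tg$ with $0<t<1/2$. Adding $2$ to this cost completes the proof. ∎

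The hypothesis on $p_0$ holds, for example, whenever $p_0(s'|s,a)\le M/n$. The theorem therefore applies even to such a kernel for which the class was specially designed.

### 4.3. Valleys Under Realizability

The costs constructed so far need not have an optimal policy in $\Pi$. Our last result shows that including the optimal policy does not restore global convergence. It also applies to the OIR for every $\kappa\ge0$.

A small class behaves almost identically, on average, on two random halves of the state space. We use this to embed in it a two-state problem with a shared parameter, in the spirit of the example in [5].

**Theorem 4.5.** *Let $\pi^*$ be any deterministic policy in $\Pi$, let $\eta\in(0,1/20]$, and suppose*

$$
n\ge128\,\eta^{-2}\log\big(8\,\mathcal N(\eta/8)\big).
$$

*Then there are a rank-two kernel with entries in $[\eta^3/n,\,3/n]$ and a cost with values in $\{1,2,3\}$ such that $\pi^*$ is the unique minimizer of $J_c$ among all policies. Moreover, let $F$ be either $J_c$ or the rescaled OIR $(\kappa+\log(n/2))\rho$, for any $\kappa\ge0$. Then $F(\pi^*)\le1+6\eta$, while*

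$$
\big|F(\pi)-\big(3-\Delta(\pi,\pi^*)\big)\big|\le7\eta
\qquad\text{for all }\pi\in\Pi\text{ with }\Delta(\pi,\pi^*)\ge3\eta. \tag{4.4}
$$

*Proof.* Call the action of $\pi^*$ at a state *correct*, and let $f_\pi(s)$ be the probability that $\pi$ takes it. The mean of $f_\pi$ over $\mathcal S$ is $x=1-\Delta(\pi,\pi^*)$.

Draw independent uniform signs $\xi_s$, and put $Z(f)=\frac1n\sum_s\xi_sf(s)$. By Hoeffding's inequality and a union bound, some choice of signs satisfies $|Z(f)|\le\eta/8$ for $f=\mathbf 1$ and for every $f_\pi$ with $\pi$ in an $(\eta/8)$-net. Then $|Z(f_\pi)|\le\eta/4$ throughout $\Pi$.

Split $\mathcal S$ into halves $X_0,X_1$ according to the signs. Their sizes are $n(1\pm Z(\mathbf 1))/2$. The means $x_0,x_1$ of $f_\pi$ on the two halves are $(x\pm Z(f_\pi))/(1\pm Z(\mathbf 1))$. Hence

$$
|x_0-x|\le\eta,\qquad|x_1-x|\le\eta\qquad\text{for all }\pi\in\Pi. \tag{4.5}
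$$

Each transition first selects a half and then a uniform state within it. The probability of changing halves and the cost are as follows.

| Current half | Action | Probability of changing halves | Cost |
|---|---|---|---|
| $X_0$ | correct | $\eta^2$ | 3 |
| $X_0$ | other | $\eta^3$ | 2 |
| $X_1$ | correct | $\eta^3$ | 1 |
| $X_1$ | other | $1/2$ | 1 |

This kernel has rank two and entries in the stated range. Under any policy, the stationary distribution is uniform on each half. The rates of leaving the halves, the stationary mass of $X_0$, and the average cost are

$$
r_0=\eta^3+(\eta^2-\eta^3)x_0,\qquad r_1=\eta^3x_1+\frac{1-x_1}2,
$$

$$
q=\frac{r_1}{r_0+r_1},\qquad J_c=1+(1+x_0)\,q .
$$

The average cost is strictly decreasing in $x_1$. At $x_1=1$ it equals $1+(1+x_0)/(2+(\eta^{-1}-1)x_0)$, which is strictly decreasing in $x_0$ because $\eta^{-1}-1>2$. Thus $\pi^*$ is the unique minimizer. It has $q=\eta/(1+\eta)$, so $J_c(\pi^*)\le1+2\eta$.

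Now let $\pi\in\Pi$ satisfy $\Delta(\pi,\pi^*)\ge3\eta$. By (4.5), $x_1\le1-2\eta$, so $r_1\ge\eta$ and $1-q\le r_0/r_1\le\eta$. It follows that $|J_c(\pi)-2-x_0|\le2\eta$, and hence

$$
|J_c(\pi)-2-x|\le3\eta .
$$

Since $2+x=3-\Delta(\pi,\pi^*)$, this proves the claims for $F=J_c$.

For these policies and for $\pi^*$, we have $\min\{q,1-q\}\le\eta$. The entropy $H(d_\pi)$ is the binary entropy of $q$ plus $q\log|X_0|+(1-q)\log|X_1|$. Therefore

$$
|H(d_\pi)-\log(n/2)|\le\eta\log(e/\eta)+\eta/4\le\eta\log(n/2),
$$

where the last step uses the lower bound on $n$. The ratio of $\kappa+H(d_\pi)$ to $\kappa+\log(n/2)$ thus lies in $[1-\eta,1+\eta]$. Since $J_c\le3$, the rescaled OIR differs from $J_c$ by at most $3\eta/(1-\eta)\le4\eta$. This proves the remaining claims. ∎

By (4.4), descent within the class cannot make substantial progress toward the optimal policy. This remains true for fairly large steps.

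**Corollary 4.6.** *Take $\eta=1/100$ in Theorem 4.5. Let $\pi_0,\pi_1,\ldots\in\Pi$ satisfy $\Delta(\pi_0,\pi^*)\ge1/2$, as the uniform policy does. Suppose that $F(\pi_t)\le F(\pi_0)$ and $\Delta(\pi_t,\pi_{t+1})\le0.33$ for all $t$. Then $F(\pi_t)\ge1.93$ for all $t$, although $F(\pi^*)\le1.06$.*

*Proof.* Write $\Delta_t=\Delta(\pi_t,\pi^*)$. If $\Delta_t\ge0.36$, then $\Delta_{t+1}\ge3\eta$. Applying (4.4) to $\pi_{t+1}$ and $\pi_0$ gives $\Delta_{t+1}\ge\Delta_0-14\eta\ge0.36$. By induction, (4.4) applies to every $\pi_t$, so $F(\pi_t)\ge2-7\eta$. ∎

The corollary covers gradient flow with any preconditioner, as well as monotone trust-region methods with the stated radius. For the tabular class, the same problem has no spurious local minimizer.

## 5. Conclusion

We have shown that, outside a null set of kernels, a policy class can be free of spurious valleys for all costs only if it is essentially tabular. In particular, hidden convexity does not survive a reduction in the number of parameters. For classes of small metric entropy, valleys can have depth independent of the number of states, and they can persist under realizability and for every $\kappa\ge0$ in the OIR.

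Several questions remain. Our generic results transfer to the OIR only for large $\kappa$, and we do not know their correct form for fixed $\kappa$. They also assume that all actions at a state share a successor set. Finally, they concern Markov policies. Mixtures that sample one policy and then keep it, as in [9], have convex occupancy sets by construction. It would be interesting to determine how much memory a small class needs in order to recover a benign landscape.
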